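# Learning a Group Element beyond Finite Orbits: A Banach–Tarski Paradox for the DS Dimension, Amenability, and the Limits of Optimal ERM

Claude

*Autonomous unpublished manuscript*

## Abstract

Li (2026) showed that when a group $G$ acts with finite orbits, the DS dimension of the class $\{x\mapsto gx\}$ equals a group invariant, the height $\mathsf H$, and every consistent learner is optimal up to a constant factor. We study how far this extends.

Our main example is a compact group class on a countable domain with DS dimension $1$ and infinite height. A learner built with the axiom of choice has expected error at most $1/(m+1)$ after $m$ examples. Every measurable learner, for almost every target, is wrong at every point it has not seen. So the DS dimension does not characterize learnability by measurable learners, even for compact sets of real sequences.

The paradox requires a non-amenable group. For amenable groups we compute the minimax error of every distribution exactly, show that every consistent learner is within a factor $2$ of it, and prove $\mathsf H\le 2\,\mathrm{DS}$. Both constants are optimal. Conversely, a countable group $G$ is amenable if some constant factor works for all actions of $G\wr C_2$.

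We also prove two lower bounds for proper learners. Every countable group with a non-abelian free subgroup has a class of DS dimension $1$ that no proper learner learns. Some finite group classes of Natarajan dimension $1$ force every proper agnostic learner to use $\Omega(\mathsf H/\varepsilon^2)$ examples, which answers a question of Li.

## 1 Introduction

A learner that must guess an unknown symmetry has no apparent reason to prefer one consistent guess to another. The group permutes the guesses, so they should all be equally good. The Banach–Tarski paradox is the standard warning against such reasoning: a set can be a large part of a space and still have infinitely many disjoint copies inside it. In this paper we show that a learner can exploit such sets, and that on some classes it has to.

**Group classes.** Let $G$ act on $\Omega$ and let $X\subseteq\Omega$. Li (2026) studies the class $\mathcal H_{G,X}=\{g|_X:g\in G\}$. Its *height* $\mathsf H$ is the largest number of points of $X$ such that each can be moved by an element fixing the rest. For countable $\Omega$ and finite orbits, Li proves that $\mathrm{DS}=\mathsf H$ and that every empirical risk minimizer (ERM) is within a factor $16$ of the minimax error. In the agnostic model, Li's bound for ERM exceeds the known lower bound by a factor $O(\mathrm{DS}/\mathrm{Nat})$, where $\mathrm{Nat}$ is the Natarajan dimension.

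**Two open questions.** Li asks what happens when orbits are infinite (Section 9, Problem 4), and gives one example, with $\mathrm{DS}=1$ and $\mathsf H=2$. Li also asks whether agnostic ERM really loses the factor $\mathrm{DS}/\mathrm{Nat}$ (Section 4). We address both.

### 1.1 Our results

**1. A Banach–Tarski paradox for the DS dimension (Theorem 3.1).** Brukhim et al. (2022) proved that a class is PAC learnable exactly when its DS dimension is finite. We construct a compact group class with $\mathrm{DS}=1$ on which *no measurable learner does better than memorizing its sample*. For labels in $[0,1]$, their theorem therefore depends on non-measurable sets. If an inaccessible cardinal is consistent, it cannot be proved with dependent choice in place of the axiom of choice (Corollary 3.2).

**2. Amenability and optimal ERM (Theorems 4.1–4.3).** For amenable groups, and for compact groups with measurable learners, we determine the minimax error of every distribution. This replaces Li's factor $16$ by the optimal factor $2$, without finite orbits. For compact groups it is thus the height that governs measurable learning. For amenable groups we prove the sharp bound $\mathsf H\le2\,\mathrm{DS}$. For every non-amenable countable $G$, no constant factor works for $G\wr C_2$.

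**3. Lower bounds for proper learners (Theorems 5.1 and 5.2).** In the presence of a free subgroup, a group class can be learnable although every ERM fails. In the agnostic model, ERM can lose the factor $\mathrm{DS}/\mathrm{Nat}$, up to logarithms, already for finite groups.

### 1.2 Related work

**Multiclass learnability.** Daniely et al. (2015) showed that tie-breaking matters for ERM. Daniely and Shalev-Shwartz (2014) introduced the DS dimension and gave a learnable class with no proper learner. Section 5 realizes their device of an uninformative label inside a group. Pabbaraju (2026), building on Hanneke et al. (2026), bounded the one-inclusion density by the DS dimension and obtained the optimal sample complexity. We use that inequality in Theorem 4.2. The learner of Theorem 3.1 is a one-inclusion predictor (Haussler et al., 1994). Our example is consistent with these upper bounds, which do not assert that the learner is measurable in the labels.

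**Measurability.** Under the continuum hypothesis, a consistent learner can fail on a pathological class of VC dimension $1$ (Blumer et al., 1989). Closer to our result is the EMX problem of Ben-David et al. (2019). Its learnability is independent of ZFC, and Hart (2019) showed that the maps that would solve it cannot be Borel. Both examples need an uncountable domain. Ours is a ZFC theorem about ordinary PAC learning of a compact class on $\mathbb N$. Similar gaps between arbitrary and measurable solutions occur in infinite hat puzzles (Hardin and Taylor, 2008) and in Borel combinatorics (Marks, 2016).

**Amenability in statistics.** The averaging argument in Theorem 4.1 is that of the Hunt–Stein theorem. Bondar and Milnes (1981) survey it and its failure for non-amenable groups. The superharmonic prior in Theorem 4.3 follows an idea of Stein (1981).

**Organization.** Section 2 fixes notation. Sections 3–5 present the three groups of results, and Section 6 lists open problems. Appendix A states the external results we use, and the other appendices contain the proofs.

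## 2 Preliminaries

### 2.1 Learners

The domain $X$ is always countable. The label set $\Omega$ need not be, and the action need not be faithful. A *learner* maps a labeled sample to a possibly random predictor $X\to\Omega$. It is *proper* if its output lies in the class, and *consistent* if the output also agrees with the sample. For a fixed target and a distribution $D$ on $X$, the sample takes countably many values. So the expected error is defined however the learner depends on the labels.

Fix sample points $x_1,\dots,x_m$ and a test point $x$. The *success function* $s(g)$ is the probability that the learner, given $(x_i,gx_i)_{i\le m}$, predicts $gx$ at $x$.

A group class is *compact* if $G$ is a compact group and the point stabilizers are closed. A learner for it is *measurable* if all its success functions are Haar measurable. For metrizable $G$, this includes every learner that is a Borel function of the sample and a random seed.

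### 2.2 Dimensions and stabilizers

Let $A\subseteq X$ be finite, and call the restrictions $g|_A$ *words*. For $a\in A$, an *$a$-panel* is a maximal set of words that agree outside $a$. A *pseudo-cube* is a finite nonempty set of words that meets no panel in exactly one word. The DS dimension is the supremum of $|A|$ over sets that carry a pseudo-cube. The Natarajan dimension is defined in the same way from products of two-element sets. Projections of pseudo-cubes are pseudo-cubes, so $\mathrm{DS}\le1$ if no pair of points carries one.

Write $G_{(A)}$ for the pointwise stabilizer of $A$, and put
$$r(A,x)=|G_{(A)}\,x|\in\{1,2,\dots,\infty\},\qquad 1/\infty=0 .$$
After a sample on $A$ labeled by $g$, the possible labels of $x$ form the set $gG_{(A)}x$, of size $r(A,x)$. The set $A$ is *independent* if $r(A\setminus\{a\},a)\ge2$ for all $a\in A$. The height $\mathsf H$ is the supremum of the sizes of independent sets.

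**Lemma 2.1 (Translates).** *Let $s$ be a success function with sample set $A$ and test point $x$. If $k_1,\dots,k_r\in G_{(A)}$ send $x$ to distinct points, then $\sum_js(gk_j)\le1$ for every $g\in G$.*

*Proof.* The targets $gk_j$ produce the same sample and have distinct labels at $x$. ∎

Let $T_A$ be the bipartite graph that joins each word to its $|A|$ panels. Words correspond to left cosets of $G_{(A)}$, and $a$-panels to left cosets of $G_{(A\setminus\{a\})}$. An *alternating relation* of length $k\ge2$ on $A$ is an identity
$$u_1\cdots u_k=1,\qquad u_j\in G_{(A\setminus\{a_j\})}\setminus G_{(A)},\qquad a_j\neq a_{j+1}.$$

**Lemma 2.2 (Cycles).** *A cycle of length $2k$ in $T_A$ gives an alternating relation of length $k$. If $|A|\ge2$ and $A$ carries a pseudo-cube, then $T_A$ has a cycle. A Natarajan-shattered pair has a cycle of length $8$.*

*Proof.* Represent the words along the cycle by $g_0,\dots,g_k=g_0$, and put $u_j=g_{j-1}^{-1}g_j$. Consecutive panels are distinct and share a word, so their directions differ. The words of a pseudo-cube and their panels form a finite subgraph of minimum degree at least $2$. For a Natarajan square this subgraph is an $8$-cycle. ∎

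## 3 A Banach–Tarski paradox for the DS dimension

Let $G$ be the free profinite group on generators $a_1,a_2,\dots$; Appendix B recalls its construction. Let $P_i$ be the closed subgroup generated by all $a_j$ with $j\ne i$. The group acts on $\Omega=\bigsqcup_iG/P_i$, and the domain $X$ consists of the base cosets $z_i=P_i$. Each $G/P_i$ embeds in the Cantor set, so after renaming labels the class is a compact subset of $[0,1]^{\mathbb N}$.

**Theorem 3.1 (Learnable, but not measurably).** *For this class:*

*(a) $\mathrm{DS}=1$ and $\mathsf H=\infty$.*

*(b) Some deterministic learner has expected error at most $1/(m+1)$, for every target, every distribution and every $m$.*

*(c) For every measurable learner and Haar-almost every target, after any finite sample, the prediction at each point outside the sample is wrong with probability $1$.*

By Markov's inequality, the learner in (b) is a PAC learner. By (c), a measurable learner has error at least $1-m/N$ under the uniform distribution on $N$ points, so it is not one.

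**Corollary 3.2.** *Assume that ZFC with an inaccessible cardinal is consistent. Then ZF with dependent choice does not prove that every compact class in $[0,1]^{\mathbb N}$ of DS dimension $1$ is PAC learnable.*

The proofs are in Appendix B. The example is also a problem about Galois groups. The group $G$ is the absolute Galois group of $\overline{\mathbb Q}(t)$ (Douady, 1964), and the label $\sigma z_i$ is the restriction of $\sigma$ to the infinite extension fixed by $P_i$.

**Idea of the proof.** Every candidate alternating relation is refuted in some finite quotient of $G$, so every graph $T_A$ is a forest. Choose a root in each tree, and let each panel predict the word nearest the root. Each word is then predicted correctly in all directions but one. There are continuum many trees, and Haar measure shows that no successful rule is measurable.

**Why it is true.** Take $A=\{z_1,z_2\}$. Let $E_i$ be the set of targets whose label at $z_i$ is predicted correctly from the other label. The choice of roots gives $G=E_1\cup E_2$. By Lemma 2.1, the translates $E_ia_i^k$, $k\in\mathbb Z$, are pairwise disjoint. So two sets cover $G$, and each has infinitely many disjoint copies in $G$. If they were measurable, both would be null.

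**Takeaway.** With uncountably many labels, finite DS dimension does not guarantee a measurable learner.

## 4 Amenability and optimal ERM

Let $A$ be the set of $m$ independent draws from $D$, and let $x$ be one more draw. Define
$$R_m(D)=\mathbb E\Big[1-\frac1{r(A,x)}\Big].$$

**Theorem 4.1 (The exact minimax error).** *Suppose that $G$ is amenable as a discrete group and all learners are allowed, or that the class is compact and only measurable learners are allowed.*

*(a) For all $D$ and $m$, the minimum over learners of the worst-case expected error over targets is $R_m(D)$.*

*(b) Every consistent learner has expected error at most $2R_m(D)$ on every target. The factor $2$ is optimal.*

*(c) If $2\le\mathsf H<\infty$ and $m\ge\max(2,\mathsf H-1)$, then $\frac{\mathsf H-1}{8m}\le\sup_DR_m(D)\le\frac{\mathsf H}{m+1}$. If $\mathsf H=\infty$, then $\sup_DR_m(D)\ge\frac12$ for all $m$.*

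In particular, a compact group class has a measurable PAC learner exactly when its height is finite. For amenable groups, the height and the DS dimension stay close.

**Theorem 4.2 (Height and DS dimension).** *If $G$ is amenable as a discrete group, then every finite $A\subseteq X$ satisfies*
$$\mathrm{DS}\ \ge\ \sum_{a\in A}\Big(1-\frac1{r(A\setminus\{a\},a)}\Big).$$
*Hence $\mathrm{DS}\le\mathsf H\le2\,\mathrm{DS}$. Both extremes occur at every finite value of $\mathrm{DS}$.*

Combine this with Facts A.1(c) and A.2(b). For amenable $G$ and countable $\Omega$, every consistent learner then attains the optimal deterministic sample complexity $\Theta((\mathrm{DS}+\log(1/\delta))/\varepsilon)$ on nondegenerate classes.

Li's Problem 4 asks whether the DS dimension can be computed from subgroups that have finite orbits on an independent set. It cannot. When $\mathbb Z^d$ translates $d$ copies of $\mathbb Z$, every finite orbit of a subgroup is a fixed point, whereas $\mathrm{DS}=d$.

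For the converse of Theorem 4.1, let $G\wr C_2=(G\times G)\rtimes\langle\tau\rangle$, where $\tau$ swaps the two factors.

**Theorem 4.3 (A characterization of amenability).** *Let $G$ be countable and non-amenable, and let $G\wr C_2$ act on the cosets of $\langle\tau\rangle$. For every $\varepsilon\in(0,1)$ there is a distribution under which, after one example:*

- *one consistent learner has expected error at most $\varepsilon$ on every target;*
- *another has expected error at least $1-\varepsilon$ on some target.*

*Thus a countable group $G$ is amenable if and only if, for some constant $C$, every consistent learner is within a factor $C$ of the minimax error for all actions of $G\wr C_2$, all $D$ and all $m$.*

The proofs are in Appendix C.

**Idea of the proofs.** Averaging Lemma 2.1 against an invariant mean bounds the average success by $1/r(A,x)$. Følner sets turn this average into finite sets of words with large density, and density bounds the DS dimension from below. A non-amenable group instead carries a positive function that is everywhere much larger than its local average. Breaking ties in proportion to this function favors every target at once.

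**Why it is true.** Suppose that one example reveals a random edge at the target in a $d$-regular Cayley graph. In a finite graph, every rule for picking an endpoint succeeds half of the time on average. In a tree, picking the endpoint nearer to a root succeeds with probability at least $1-1/d$ at every vertex.

**Takeaway.** The optimality of every ERM comes from an invariant way to average over targets. Finite orbits are one source of such an average.

## 5 Lower bounds for proper learners

In Theorem 4.3 a good tie-breaking rule exists. In the next two examples there is none.

**Theorem 5.1 (Free subgroups).** *Let $G$ be a countable group with a non-abelian free subgroup. Then $G$ has a group class with countably many labels and $\mathrm{DS}=1$ on which every proper learner has worst-case expected error $1$ at every sample size. If $G$ is free of countably infinite rank, one may take $X=\Omega$.*

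Here the worst case is a supremum over targets and distributions. The class is PAC learnable by Fact A.2(a).

A finitely generated linear group is virtually solvable or has a non-abelian free subgroup (Tits, 1972). So for such a group there are only two possibilities. Either every ERM learns each of its learnable classes, or one of its learnable classes is learned by no ERM.

**Theorem 5.2 (Agnostic ERM pays the ratio).** *For every $d\ge1$, some finite group has a class on $2d$ points with $\mathrm{Nat}=1$, $d\le\mathrm{DS}=\mathsf H\le2d$, and the following property. Let $\varepsilon\le1/16$ and $m\le d/(512\varepsilon^2)$. For every proper learner there is a distribution on labeled examples under which, with probability at least $1/7$, its error after $m$ examples exceeds the best error in the class by more than $\varepsilon$.*

An improper learner needs only $\widetilde O(d/\varepsilon+1/\varepsilon^2)$ examples on this class (Fact A.2(c)). At $\varepsilon=1/(16d)$, every ERM therefore loses a factor $d/\mathrm{polylog}\,d$. The proofs are in Appendix D.

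**Idea of the proofs.** Given a family of subsets of $X$, take one generator for each member. At $x$, the odd words in the generators whose sets contain $x$ form a single label $*_x$. A sample labeled only with stars reveals nothing beyond its points. A proper learner must still commit to one member of the family, which it has to estimate from those points.

**Why it is true.** For the family $\{\{1\},\{2\}\}$, each generator earns one star. An element with both stars would be an odd word that uses neither generator. So the predictor that answers with a star everywhere lies outside the class.

**Takeaway.** Li's agnostic bound $O(\mathsf H/\varepsilon^2)$ cannot be improved for proper learners, even at Natarajan dimension $1$.

## 6 Discussion and open problems

**1. A dimension for measurable learners.** For compact group classes it is the height. What is it for an arbitrary Borel class in $[0,1]^{\mathbb N}$?

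**2. The wreath product.** Does the characterization in Theorem 4.3 hold with $G$ in place of $G\wr C_2$? Our proof needs finite stabilizers.

**3. The distribution-free boundary.** The inequality $\mathsf H\le2\,\mathrm{DS}$ does not characterize amenability. There are non-amenable groups whose proper nontrivial subgroups all have prime order (Ol'shanskii, 1980), and their height is always at most $2$. For which groups does finite DS dimension imply finite height?

**4. Invariant domains.** The domains in Theorems 3.1 and 5.2 are not invariant under the group. We do not determine whether such examples exist with $X=\Omega$.

## A External results used in the proofs

**Fact A.1** (Li, 2026, Sections 3 and 4). For every group class:

(a) $\mathrm{DS}\le\mathsf H$, with equality if the orbits are finite.

(b) $\mathbb P[r(A,x)\ge2]\le\mathsf H/(m+1)$, for $A$ and $x$ as in the definition of $R_m(D)$. This is the leave-one-out step of Li's Theorem 4.1(a), which needs only $X$ to be countable.

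(c) If $\Omega$ is countable, every consistent learner has sample complexity $O((\mathsf H+\log(1/\delta))/\varepsilon)$.

**Fact A.2.**

(a) A class of finite DS dimension is PAC learnable (Brukhim et al., 2022).

(b) Call a class *nondegenerate* if two hypotheses agree at one point and differ at another. On such a class, for $\varepsilon<1/16$ and $\delta<1/8$, deterministic learners need $\Omega((\mathrm{DS}+\log(1/\delta))/\varepsilon)$ examples (Hanneke et al., 2024, Theorem 2.5).

(c) With a finite domain and finitely many labels, $\widetilde O(\mathrm{DS}/\varepsilon+(\mathrm{Nat}+\log(1/\delta))/\varepsilon^2)$ examples suffice for agnostic learning (Pabbaraju, 2026, Corollary 1.2).

**Fact A.3** (Serre, 1980, I.1.2 and II.2.6). Let $\Lambda$ be the free product of finitely many groups $H_i$, amalgamated over a common subgroup $C$. A nonempty product $u_1\cdots u_k$ with $u_j\in H_{i_j}\setminus C$ and $i_j\neq i_{j+1}$ is not the identity. If all $H_i$ are finite, then $\Lambda$ is virtually free, hence residually finite.

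**Fact A.4** (Paterson, 1988; Kesten, 1959).

(a) An amenable group has a right-invariant mean on its bounded functions. For every finite subset $K$ and every $\eta>0$, it has a finite nonempty subset $F$ with $|Fk\setminus F|\le\eta|F|$ for all $k\in K$.

(b) Finite groups and abelian groups are amenable, and amenability is preserved by extensions.

(c) A countable non-amenable group $G$ has a finitely supported symmetric probability measure $\nu$ such that $(Pu)(a)=\sum_s\nu(s)u(as)$ has norm less than $1$ on $\ell^2(G)$.

**Fact A.5** (Otto, 2012, 2018). For every finite nonempty set $E$ there is a finite group $W$, generated by involutions $w_e$ $(e\in E)$, with the following properties. Write $W[J]=\langle w_e:e\in J\rangle$.

(a) Some homomorphism $W\to\mathbb Z/2$ sends every $w_e$ to $1$.

(b) For $J,K\subseteq E$, no product of two or four elements taken alternately from $W[J]\setminus W[J\cap K]$ and $W[K]\setminus W[J\cap K]$ is the identity.

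Otto proves that, for every $N$, every finite group with involutive generators is covered, generator by generator, by a finite such group with no coset cycle of length at most $N$. Fact A.5 is the case of $(\mathbb Z/2)^E$ and $N=4$.

## B Proofs for Section 3

### B.1 The group

Let $F$ be the free group on $a_1,a_2,\dots$. Let $\Phi$ be the countable set of homomorphisms $\varphi$ from $F$ to finite symmetric groups $S_{n(\varphi)}$ that kill all but finitely many $a_i$. Define $G$ as the closure of the image of $F$ in $\prod_{\varphi\in\Phi}S_{n(\varphi)}$. It is compact and metrizable, and it has two properties.

- **(Extension.)** Every assignment of elements of a finite group to the $a_i$, almost all trivial, extends to a continuous homomorphism on $G$. The extension is a coordinate projection.
- **(Separation.)** If $C$ is a closed subgroup and $u_1,\dots,u_k\notin C$, then some projection $\pi$ to finitely many coordinates has $\pi(u_j)\notin\pi(C)$ for all $j$. Such a projection kills almost all $a_i$.

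For $J\subseteq\mathbb N$, let $G[J]$ be the closed subgroup generated by the $a_j$ with $j\in J$. Consider the retraction of $F$ that kills the other generators. Precomposition with it maps $\Phi$ into $\Phi$, so it extends to a continuous retraction $\rho_J:G\to G[J]$. Since $\rho_J\rho_K=\rho_{J\cap K}$, we get $G[J]\cap G[K]=G[J\cap K]$. Identifying $z_i$ with $i$, we conclude that
$$G_{(A)}=G[\mathbb N\setminus A]\qquad\text{for every finite }A .$$

Sending $a_i$ to $1\in\mathbb Z/n$ and the other generators to $0$ shows that $a_i^k\notin P_i$ for $0<|k|<n$. As $n$ is arbitrary,
$$\text{the points }a_i^kz_i\ (k\in\mathbb Z)\text{ are distinct, and }a_i\text{ fixes }z_j\text{ for }j\ne i.\tag{B.1}$$

**Lemma B.1.** *For every finite $A$, the graph $T_A$ is a forest.*

*Proof.* Put $C=G[\mathbb N\setminus A]$ and $H_i=G[(\mathbb N\setminus A)\cup\{i\}]$ for $i\in A$. By Lemma 2.2, it suffices to show that $u_1\cdots u_k\ne1$ whenever $u_j\in H_{i_j}\setminus C$ and $i_j\neq i_{j+1}$.

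Choose $\pi$ by the separation property. Let $\Lambda$ be the abstract free product of the finite groups $\pi(H_i)$, $i\in A$, amalgamated over $\pi(C)$. Let $\pi_i:H_i\to\Lambda$ be $\pi$ followed by the inclusion of the $i$-th factor. The maps $\pi_i$ agree on $C$. By Fact A.3, the element
$$\lambda=\pi_{i_1}(u_1)\cdots\pi_{i_k}(u_k)$$
is nontrivial, and some homomorphism $\theta$ from $\Lambda$ to a finite group has $\theta(\lambda)\ne1$.

Define $\psi(a_i)=\theta\pi_i(a_i)$ for $i\in A$. For $j\notin A$, define $\psi(a_j)=\theta\pi_i(a_j)$, which does not depend on $i\in A$. Almost all these values are trivial, so $\psi$ extends to a continuous homomorphism on $G$. The continuous homomorphisms $\psi$ and $\theta\pi_i$ agree on the topological generators of $H_i$, hence on $H_i$. Therefore $\psi(u_1\cdots u_k)=\theta(\lambda)\neq1$. ∎

### B.2 Proof of Theorem 3.1

(a) By (B.1), every finite subset of $X$ is independent, so $\mathsf H=\infty$ and $\mathrm{DS}\ge1$. Lemmas 2.2 and B.1 give $\mathrm{DS}\le1$.

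(b) For every finite nonempty $A$, choose one word in each component of $T_A$ as its root. This step uses the axiom of choice. Every panel now has a parent word, and every word has at most one parent panel.

Given a sample with point set $B$, the learner repeats the observed label at each point of $B$. For $x\notin B$, the sample determines an $x$-panel of $T_{B\cup\{x\}}$. The learner predicts the label at $x$ of the parent of this panel.

Fix a target $g$ and a sequence $x_1,\dots,x_{m+1}$ with point set $A$. Suppose the learner errs at $x_j$ when trained on the other $m$ examples. Then $x_j$ occurs only once, and $g|_A$ is not the parent of its $x_j$-panel. Since $T_A$ is a forest, that panel is the parent of $g|_A$. This happens for at most one $j$. An i.i.d. sequence is exchangeable, so the expected error is at most $1/(m+1)$.

(c) Fix a sequence of sample points and a test point $z_i$ outside it, with success function $s$. By (B.1) and Lemma 2.1, $\sum_{k=1}^rs(ga_i^k)\le1$ for all $g$ and $r$. Haar measure is right-invariant, so $r\int s\le1$ for all $r$. Hence $s=0$ almost everywhere. There are countably many sequences and test points, so a single null set contains all exceptional targets. ∎

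### B.3 Proof of Corollary 3.2

The construction of $G$ and the proofs of (a) and (c) use at most dependent choice. Solovay (1970) gives a model of ZF with dependent choice in which every set of reals is Lebesgue measurable. Haar measure on $G$ is an atomless Borel probability measure on a Polish space, so it is isomorphic to Lebesgue measure on $[0,1]$. In this model every learner is therefore measurable, and by (c) none is a PAC learner. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

(a) Consider the learner that picks a uniformly random possible label when $r(A,x)$ is finite, and predicts $x$ otherwise. Each of its success functions is the constant $1/r(A,x)$ or the indicator of a point stabilizer. So it is allowed in both settings, and its expected error is at most $R_m(D)$.

For the lower bound, let $M$ be a right-invariant mean or the Haar integral. Applying $M$ to Lemma 2.1 gives $M(s)\le1/r$ for every finite $r\le r(A,x)$. Hence $M(1-s)\ge1-1/r(A,x)$. The expected error on the target $g$ is
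$$e(g)=\sum_{(x_1,\dots,x_m,x)}D^{m+1}(x_1,\dots,x_m,x)\,\big(1-s_{x_1,\dots,x_m,x}(g)\big).$$
The terms are nonnegative, so $\sup_ge(g)$ is at least the mean of every finite partial sum. Taking the supremum over partial sums gives $\sup_ge(g)\ge R_m(D)$.

(b) A consistent learner is correct when $r(A,x)=1$. Also $\mathbf 1[r\ge2]\le2(1-1/r)$ for every $r$. This gives the bound.

For sharpness, let $(\mathbb Z/2)^d$ act on $d\ge2$ disjoint pairs, with $D$ uniform. Then $r(A,x)\le2$ always. The consistent learner that swaps every unseen pair has expected error $2R_m(D)>0$ on the identity.

(c) The upper bound follows from $R_m(D)\le\mathbb P[r(A,x)\ge2]$ and Fact A.1(b).

For the lower bound we use the same distribution as Li. Take an independent set of size $\mathsf H$, give mass $1/m$ to all its points but one, and give the remaining mass to the last point. Every unseen point of this set has $r(A,x)\ge2$. So
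$$R_m(D)\ge\frac{\mathsf H-1}{2m}\Big(1-\frac1m\Big)^m\ge\frac{\mathsf H-1}{8m}.$$
If $\mathsf H=\infty$, the uniform distribution on an independent set of size $N$ has $R_m(D)\ge\frac12(1-1/N)^m$. Let $N\to\infty$. ∎

### C.2 Proof of Theorem 4.2

The next inequality is due to Pabbaraju (2026), with the spanning argument of Hanneke et al. (2026). We include its short proof.

**Lemma C.1.** *Let $\mathcal W$ be a finite set of words on $A$ from a class of DS dimension $d<\infty$. Let $p_a(\mathcal W)$ be the number of $a$-panels that it meets. Then $\sum_{a\in A}(|\mathcal W|-p_a(\mathcal W))\le d|\mathcal W|$.*

*Proof.* For $B\subseteq A$, let $V_B$ be the space of real functions on $\mathcal W$ that depend only on the coordinates in $B$.

If $|B|>d$, then $\mathcal W|_B$ contains no pseudo-cube. We can therefore list its words so that each has a panel containing no later word. The indicators of these panels form a triangular basis of $V_B$. Hence $V_B=\sum_{a\in B}V_{B\setminus\{a\}}$.

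It follows that $\mathbb R^{\mathcal W}$ has a basis of functions $f_j\in V_{B_j}$ with $|B_j|\le d$. For each $a$, at most $\dim V_{A\setminus\{a\}}=p_a(\mathcal W)$ of the sets $B_j$ omit $a$. Counting the pairs $(a,j)$ with $a\in B_j$ proves the lemma. ∎

*Proof of the theorem.* We may assume $\mathrm{DS}<\infty$. For each $a\in A$, fix a positive integer $r_a\le r(A\setminus\{a\},a)$ and elements $k_{a,1},\dots,k_{a,r_a}\in G_{(A\setminus\{a\})}$ that send $a$ to distinct points. Given $\eta>0$, choose $F$ by Fact A.4(a) for the inverses of all these elements.

Give a word $b$ the weight $|\{g\in F:g|_A=b\}|$. In each $a$-panel of positive total weight, select a word of maximum weight. Let $E_a\subseteq F$ consist of the elements whose word is selected.

The sets $E_ak_{a,j}^{-1}$, $j\le r_a$, are pairwise disjoint. Indeed, for any $h\in G$, the elements $hk_{a,j}$ give distinct words in one panel, so at most one of them lies in $E_a$. Each of these sets has at least $|E_a|-\eta|F|$ elements in $F$. Hence
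$$|E_a|\le(1/r_a+\eta)|F|.$$

Let $\mathcal W_t$ be the set of words of weight at least $t$. Then $\sum_{t\ge1}|\mathcal W_t|=|F|$ and $\sum_{t\ge1}p_a(\mathcal W_t)=|E_a|$. Summing Lemma C.1 over $t$ gives
$$\mathrm{DS}\cdot|F|\ge\sum_a(|F|-|E_a|)\ge|F|\sum_a(1-1/r_a-\eta).$$
Now let $\eta\to0$ and $r_a\to r(A\setminus\{a\},a)$.

For independent $A$ every summand is at least $1/2$, so $\mathsf H\le2\,\mathrm{DS}$. The other inequality is Fact A.1(a), and $(\mathbb Z/2)^d$ on $d$ pairs attains it.

Finally, let the product of $d$ infinite dihedral groups act on $d$ copies of $\mathbb Z$. The points $0$ and $1$ of all copies are independent, so $\mathsf H\ge2d$. No two points of one copy carry a pseudo-cube (Li, 2026, Remark 2.8), so $\mathrm{DS}\le d$. The group is amenable, and hence $\mathsf H=2\,\mathrm{DS}=2d$. ∎

### C.3 Proof of Theorem 4.3

Replace the measure $\nu$ of Fact A.4(c) by a convolution power, so that $\|P\|<\varepsilon$. Take a strictly positive $v\in\ell^2(G)$ and put $u=\sum_{j\ge0}\varepsilon^{-j}P^jv$. The series converges in $\ell^2(G)$, the function $u$ is strictly positive, and
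$$Pu=\varepsilon(u-v)\le\varepsilon u .$$

The stabilizer of the point $x_s=(s,1)\langle\tau\rangle$ is $\{1,\tau_s\}$, where $\tau_s=(s,s^{-1})\tau$. These involutions are distinct, so $\tau_s$ moves $x_t$ for $t\ne s$. Let $D(x_s)=\nu(s)$.

For $\gamma=(a,b)\tau^e$ with $e\in\{0,1\}$, put $U(\gamma)=u(a)$. Then $U(\gamma\tau_s)$ equals $u(as)$ if $e=0$, and $u(as^{-1})$ if $e=1$. Since $\nu$ is symmetric,
$$\sum_s\nu(s)\,U(\gamma\tau_s)\le\varepsilon\,U(\gamma).$$

The elements consistent with the example $(x_s,\gamma x_s)$ are $\gamma$ and $\gamma\tau_s$. The first learner chooses between them with probabilities proportional to $U$. It fails to output the target with probability
$$\sum_s\nu(s)\frac{U(\gamma\tau_s)}{U(\gamma)+U(\gamma\tau_s)}\le\varepsilon .$$

The second learner outputs $\tau_s$ on the example $(x_s,x_s)$. Its expected error on the identity is $1-\sum_s\nu(s)^2\ge1-\|P\|^2\ge1-\varepsilon$.

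So no constant $C$ works when $G$ is non-amenable. If $G$ is amenable, then so is $G\wr C_2$, and Theorem 4.1 gives $C=2$. ∎

## D Proofs for Section 5

### D.1 The common construction

Let $\mathcal F$ be a family of subsets that covers $X$. Let $W$ be generated by elements $w_B$, $B\in\mathcal F$. Suppose that some homomorphism $W\to\mathbb Z/2$, the *parity*, sends every $w_B$ to $1$.

Put $W_x=\langle w_B:x\in B\rangle$, and let $P_x$ be its subgroup of even elements. Any group $G\ge W$ acts on $\Omega=\bigsqcup_xG/P_x$, and we identify $x$ with the coset $P_x$. The odd elements of $W_x$ form one coset of $P_x$, which we call $*_x$. Two properties follow directly.

- **(Stars.)** $gx=*_x$ exactly when $g$ is an odd element of $W_x$. In particular, $w_Bx=*_x$ for $x\in B$.
- **(Relations.)** $P_x\setminus P_y\subseteq W_x\setminus W_y$. So the factors of an alternating relation on $\{x,y\}$ lie alternately in $W_x\setminus W_y$ and $W_y\setminus W_x$.

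### D.2 Proof of Theorem 5.1

Let $X=\bigsqcup_{k\ge1}X_k$ with $|X_k|=k^2$, and let $\mathcal F$ consist of the $k$-subsets of $X_k$ for all $k$. The group $G$ contains a free group $W$ of countably infinite rank. Index a basis of $W$ by $\mathcal F$.

*The dimension.* The group $\langle W_x,W_y\rangle$ is the free product of $W_x$ and $W_y$, amalgamated over the subgroup generated by their common basis elements. By Fact A.3, there is no alternating relation on $\{x,y\}$. Lemma 2.2 gives $\mathrm{DS}\le1$. Equality holds because some point is moved.

*The lower bound.* Draw $B$ uniformly among the $k$-subsets of $X_k$. Use the target $w_B$ and the uniform distribution on $B$. All labels in the sample are stars. So, given a sample with point set $A$, the set $B$ is uniform among the $k$-subsets that contain $A$. Each point of $X_k\setminus A$ then lies in $B$ with probability at most $1/k$.

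Suppose the learner outputs $g$, and let $Z=\{x\in X_k:gx=*_x\}$. If $Z$ is nonempty, then $g$ is an odd element of $W$, so its reduced word contains some letter $w_{B'}^{\pm1}$. This forces $Z\subseteq B'$, and hence $|Z|\le k$. Therefore $\mathbb E|B\cap Z|\le m+1$, and some $B$ gives expected error at least $1-(m+1)/k$. Let $k\to\infty$.

*The full domain.* Let $G=W$. The lower bound is unchanged, so we only need to exclude alternating relations on a pair $\{x,gy\}$ with $x,y\in X$.

Let $g_0$ be a shortest element of $W_xgW_y$. Since $P_x\trianglelefteq W_x$ and $P_y\trianglelefteq W_y$, the two stabilizers are simultaneously conjugate to $P_x$ and $g_0P_yg_0^{-1}$. The case $g_0=1$ was treated above. Otherwise, the first letter of $g_0$ is outside $W_x$ and its last letter is outside $W_y$. An alternating product of nontrivial elements of $W_x$ and $g_0W_yg_0^{-1}$ is then reduced as written, so it is not the identity. ∎

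### D.3 Proof of Theorem 5.2

Let $X=[d]\times\{+,-\}$. Let $\mathcal F$ consist of the sets $B_\sigma=\{(i,\sigma_i):i\in[d]\}$ for $\sigma\in\{+,-\}^d$. Take $G=W$ from Fact A.5 with $E=\mathcal F$.

*The dimensions.* By Fact A.5(b), no pair has an alternating relation of length $4$. Lemma 2.2 gives $\mathrm{Nat}\le1$, and equality holds because some point is moved.

No member of $\mathcal F$ contains both $(i,+)$ and $(i,-)$. So Fact A.5(b), for two factors, gives $W_{(i,+)}\cap W_{(i,-)}=1$. The identity is even, so *no hypothesis has a star at both points of a pair*.

Let $\sigma$ be all plus, and let $\sigma'$ differ from it only at $i$. Then $w_{B_\sigma}^{-1}w_{B_{\sigma'}}$ moves $(i,+)$ and fixes $(j,+)$ for $j\neq i$. Hence $d\le\mathsf H\le|X|=2d$, and $\mathrm{DS}=\mathsf H$ by Fact A.1(a).

*The lower bound.* We use Assouad's method. Put $\beta=8\varepsilon\le1/2$. Under $D_\sigma$, draw $i$ uniformly from $[d]$. Take the point $(i,\sigma_i)$ with probability $(1+\beta)/2$ and the other point of the pair otherwise. Label the point with its star. The best error in the class is $(1-\beta)/2$, attained by $w_{B_\sigma}$.

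The stars of the learner's output lie in some set $B_{\hat\sigma}$. Its excess error is therefore at least $\beta\Delta$, where $\Delta$ is the fraction of indices with $\hat\sigma_i\ne\sigma_i$.

If $\sigma$ and $\sigma'$ differ in one coordinate, then
$$\mathrm{KL}(D_\sigma^m\,\|\,D_{\sigma'}^m)=\frac{m\beta}d\ln\frac{1+\beta}{1-\beta}\le\frac{4m\beta^2}d\le\frac12 .$$
By Pinsker's inequality, the two sample distributions have total variation distance at most $1/2$. For uniformly random $\sigma$ we get $\mathbb P[\hat\sigma_i\neq\sigma_i]\ge1/4$ for each $i$, so $\mathbb E\Delta\ge1/4$. Since $\Delta\le1$, it follows that $\mathbb P[\Delta>1/8]\ge1/7$. Thus, for some $\sigma$, the excess error exceeds $\beta/8=\varepsilon$ with probability at least $1/7$. ∎
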